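# Nearest-Point Selections of Convex Sets in $\mathbb R^n$ and Perturbed Proximal Point Algorithms for Set-valued Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perturbed proximal point algorithms of Li and Shi produce iterates $u_k$ and selections $w_k\in Tu_k$, $y_k\in Vu_k$. We ask when the selections converge. For a sequence $z$, let $\varepsilon_r(z)$ be the supremum of the displacements reached on each of $r$ non-overlapping index intervals. We prove that successive nearest points $w_k$ of compact convex sets $K_k\subset\mathbb R^n$ satisfy $\sum_r\varepsilon_r(w)^2\le C_n\sum_r\varepsilon_r(K)^2$, without any interior condition. For $n\ge2$, a nonincreasing bound $\varepsilon_r(K)\le\delta_r$ forces convergence if and only if $\sum\delta_r^2<\infty$. For solvable monotone inclusions with Lipschitz data and nondegenerate parameters, all selections allowed by Nadler's rule converge under a Hölder error bound of exponent above $1/2$. For convex values, nearest-point selections converge for exponents above $1/3$. Both statements fail at the endpoint. We also obtain convergence of Moreau's catching-up scheme in $\mathbb R^n$ under the same square-summability condition.

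**Keywords:** Set-valued variational inclusion; Proximal point algorithm; Nadler selection; Sweeping process; Convergence

## 1. Introduction

A solution of a set-valued variational inclusion is a triple. Given a maximal monotone operator $A$, a closed convex set $\Omega$, set-valued mappings $T,V$ and single-valued mappings $N,g$, one looks for $u$, $w\in Tu$ and $y\in Vu$ with $g(u)\in\Omega$ and
$$0\in N(w,y)+A(g(u)).\tag{1.1}$$
Iterative methods for (1.1), beginning with Noor [2], choose $w_k\in Tu_k$ by a rule taken from Nadler [3]:
$$\|w_{k+1}-w_k\|\le\Big(1+\frac1{k+1}\Big)H(Tu_k,Tu_{k+1}),\tag{1.2}$$
where $H$ is the Hausdorff metric. Under the usual strong monotonicity and contraction assumptions, $\{u_k\}$ has finite length, so $\{w_k\}$ converges. Li and Shi [1] assumed only monotonicity and proved, in finite dimensions, that $\{u_k\}$ converges. Their argument gives only convergent subsequences of the selections. The purpose of this paper is to decide when the whole triple converges.

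The natural way to satisfy (1.2) is to project $w_k$ onto $Tu_{k+1}$. For convex values this is the catching-up scheme of the sweeping process. Moreau [4] treated sets of bounded variation or bounded retraction. The results we know for rougher motions require interior points or related geometric conditions [5, 6, 7, 8], or special sets such as cuboids [9].

Our main result, Theorem 3.1, is an inequality at the critical exponent $2$ for arbitrary compact convex sets in $\mathbb R^n$. It has no dimension-free version. The new ingredient is Lemma 3.2, which charges the oscillations of a selection, at all scales together, to the $n$ principal widths of the sets. Theorem 3.2 shows that the resulting criterion is exact among conditions of its form. Theorems 3.3 and 3.4 give the thresholds $1/2$ and $1/3$ for the algorithms of [1], and Theorem 3.5 treats continuous time.

## 2. Preliminary

Let $CB(\mathbb R^n)$ be the family of nonempty compact sets, and $CC(\mathbb R^n)$ the convex ones. We write $P_K$ for the projection onto $K$, $B(x,\rho)$ for a closed ball, and $B=B(0,1)$. The support function of $K$ is $h_K$, and
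$$|\xi|_K=h_K(\xi)+h_K(-\xi)=h_{K-K}(\xi)$$
is its width seminorm. Positive constants $C,c$ depend only on $n$, except in Theorems 3.3 and 3.4, where they may depend on the data.

**Definition 2.1** The mapping $T:\mathbb R^n\to CB(\mathbb R^n)$ is *$H$-Lipschitz* if it is Lipschitz for the Hausdorff metric. The operator $N$ is *$g$-monotone in the first argument* if
$$\langle N(w_1,y)-N(w_2,y),\,g(u_1)-g(u_2)\rangle\ge0$$
for all $u_1,u_2,y$ and all $w_1\in Tu_1$, $w_2\in Tu_2$. The second argument is treated likewise, using $V$.

**Definition 2.2** Let $z$ be a finite or infinite sequence, or a path, in a metric space. Put
$$\varepsilon_r(z)=\sup_{j_1\le k_1\le j_2\le\dots\le j_r\le k_r}\ \min_{i\le r}d(z_{j_i},z_{k_i}),\qquad E(z)=\sum_{r\ge1}\varepsilon_r(z)^2.$$

The number $\nu_z(t)=\#\{r:\varepsilon_r(z)>t\}$ is the largest number of non-overlapping intervals on which the increment of $z$ exceeds $t$. This is the jump-counting function used, for example, in [14]. We have
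$$(\operatorname{diam}z)^2\le E(z)=\int_0^\infty 2t\,\nu_z(t)\,dt.$$
A sequence with $E(z)<\infty$ is Cauchy. An $L$-Lipschitz map multiplies $E$ by at most $L^2$. For non-overlapping intervals $I_i$ we have $\sum_i\nu_{z|I_i}\le\nu_z$. Hence, if $z$ has diameter at most $\delta$ on each $I_i$, then
$$\sum_iE(z|I_i)\le\sum_r\min\{\varepsilon_r(z),\delta\}^2\le E(z).\tag{2.1}$$

We need four lemmas. The first collects classical facts.

**Lemma 2.1** [12] Let $K\in CC(\mathbb R^n)$.

(a) The Steiner point $s(K)$ lies in the relative interior of $K$. The map $s$ is Lipschitz and commutes with similarities.

(b) The centroid $b$ of $K$ in its affine hull satisfies $b+\frac1{n+1}(K-K)\subset K$.

(c) (John) There is a symmetric positive semidefinite matrix $Q$ with $\|Q\xi\|\le|\xi|_K\le\sqrt n\,\|Q\xi\|$ for all $\xi$.

**Lemma 2.2** (cf. [13, Chapter 9]) Let $K,K'\in CC(\mathbb R^n)$, $d(x,K)\le\rho/2$ and $d(x',K')\le\rho'/2$. Then
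$$H\big(K\cap B(x,\rho),\,K'\cap B(x',\rho')\big)\le4\big(H(K,K')+\|x-x'\|+|\rho-\rho'|\big).$$

*Proof.* Let $\delta$ be the sum in parentheses on the right; we may assume $\delta>0$. For $a\in K\cap B(x,\rho)$, the point $a'=P_{K'}a$ satisfies $\|a'-a\|\le\delta$ and $\|a'-x'\|\le\rho'+\delta$. With $\lambda=\delta/(\delta+\rho'/2)$, the point $(1-\lambda)a'+\lambda P_{K'}x'$ lies in $K'\cap B(x',\rho')$. Its distance from $a'$ is at most $\lambda(3\rho'/2+\delta)\le3\delta$. Symmetry completes the proof. ∎

In particular,
$$\Pi(K,a)=s\big(K\cap B(a,2d(a,K))\big)$$
is a point of $K$ that is Lipschitz in $K$, uniformly in $a$. It equals $a$ when $a\in K$.

Selectors of the next kind go back to the Steiner-type points of Shvartsman [11]. We prove the form needed here.

**Lemma 2.3** There are a Lipschitz map $\mathbf c:CC(\mathbb R^n)\to\mathbb R^n$ and $\kappa>0$ such that $\mathbf c(K)+\kappa(K-K)\subset K$ for every $K$.

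*Proof.* Let $\mathcal K_i$ be the closed family of sets of dimension at most $i$. We construct the map on $\mathcal K_i$ by induction, the case $i=0$ being trivial. Suppose $\mathbf c$ and $\kappa\le1$ work on $\mathcal K_{i-1}$. Extend $\mathbf c$, coordinate by coordinate, to an $L$-Lipschitz map on $CC(\mathbb R^n)$.

For $K\in\mathcal K_i$, put $x=\mathbf c(K)$ and let $r$ be the distance from $K$ to $\mathcal K_{i-1}$. Comparison with a nearest member of $\mathcal K_{i-1}$ gives
$$x+\kappa(K-K)\subset K+MrB,\qquad M=L+3.\tag{2.2}$$
Define $\tilde K=K\cap B(x,2Mr)$ and $\tilde{\mathbf c}(K)=s(\tilde K)$. This map is Lipschitz by Lemma 2.2, and it agrees with $\mathbf c$ when $r=0$.

Let $r>0$, and let $B'$ be the unit ball of the linear space $X$ parallel to $K$. Then $rB'\subset K-K$. Otherwise $K$ would have width less than $r$ in some direction of $X$, and flattening $K$ in that direction would contradict the definition of $r$.

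Let $b$ be the centroid of $K$ and $p=P_Kx$. By (2.2), $\|p-x\|\le Mr$, and some $p'\in K$ is within $Mr$ of $x+\kappa(p-b)$. Thus $y=(p'+\kappa b)/(1+\kappa)$ is within $Mr$ of $x$. By Lemma 2.1(b),
$$y+\frac{\kappa r}{2n+2}B'\subset\tilde K.$$
Up to rigid motions, the sets $\tilde K/r$ therefore lie in a fixed compact family of $i$-dimensional convex sets. Lemma 2.1(a) gives $\lambda>0$, independent of $K$, with $\tilde{\mathbf c}(K)+\lambda rB'\subset K$. Together with (2.2), this yields, for $\xi\in X$,
$$h_K(\xi)-\langle\tilde{\mathbf c}(K),\xi\rangle\ge\max\{\lambda r\|\xi\|,\ \kappa|\xi|_K-3Mr\|\xi\|\}\ge\frac{\kappa\lambda}{\lambda+3M}|\xi|_K.$$
This is the required inclusion, with a smaller $\kappa$. ∎

**Lemma 2.4** For finite sequences $z_0,\dots,z_m$ and $w_0,\dots,w_m$ in $\mathbb R^n$,
$$\Big|\sum_{l=1}^m\langle z_l-z_0,\,w_l-w_{l-1}\rangle\Big|\le3\sqrt{E(z)E(w)}.$$

*Proof.* We use the deletion argument of Young [10]. Form the same sum along a subdivision $0=l_0<\dots<l_{s+1}=m$. Deleting the interior point $l_i$ changes it by
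$$\langle z_{l_{i+1}}-z_{l_i},\,w_{l_i}-w_{l_{i-1}}\rangle.$$
Let $r=\lceil s/2\rceil$. At most $r-1$ of these increments of $z$ exceed $\varepsilon_r(z)$ in norm, and likewise for $w$. Since $2(r-1)<s$, some deletion costs at most $\varepsilon_r(z)\varepsilon_r(w)$.

Delete all interior points in this way. Each $r$ occurs at most twice, and the remaining term is at most $\varepsilon_1(z)\varepsilon_1(w)$ in absolute value. Now apply the Cauchy–Schwarz inequality. ∎

## 3. Main result

We first state the algorithms. They are considered under the following hypothesis, which consists of the assumptions of [1, Theorem 3.1] and solvability.

**(H)** The space is $\mathbb R^n$, and $A$ is maximal monotone. The mappings $T,V:\mathbb R^n\to CB(\mathbb R^n)$ are $H$-Lipschitz. The operator $N$ is Lipschitz and $g$-monotone in each argument. The mapping $g$ is a bijection with Lipschitz inverse. Problem (1.1) has a solution.

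**Algorithm 3.1** [1] Write $x_k=g(u_k)$ and $\bar x_k=g(\bar u_k)$. Starting from $x_0\in\Omega$, compute
$$x_k+e_k\in\bar x_k+\beta_k\big(N(\bar w_k,\bar y_k)+A(\bar x_k)\big),\qquad\|e_k\|\le\eta\|x_k-\bar x_k\|,$$
$$d_k=x_k-\bar x_k+e_k,\qquad\alpha_k=\gamma_k\frac{\langle x_k-\bar x_k,d_k\rangle}{\|d_k\|^2},\qquad x_{k+1}=P_\Omega[x_k-\alpha_kd_k].$$
If $d_k=0$, put $x_{k+1}=x_k$. The selections $w_k\in Tu_k$, $y_k\in Vu_k$, $\bar w_k\in T\bar u_k$ and $\bar y_k\in V\bar u_k$ obey (1.2) and its analogues. We require $0\le\eta<1$, $\inf\beta_k>0$ and $0<\inf\gamma_k\le\sup\gamma_k<2$.

Call $\{w_k\}$ a *nearest-point sequence* for convex sets $\{K_k\}$ if $w_0\in K_0$ and $w_{k+1}=P_{K_{k+1}}w_k$.

**Algorithm 3.2** For convex-valued $T,V$, run Algorithm 3.1 with all four selections chosen as nearest-point sequences.

**Remark 3.1** The first algorithm of [1] has $\alpha_k=1$. It is included, since then $1-\eta\le\gamma_k\le1+\eta$.

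The mapping $F_0(x)=N(Tg^{-1}x,Vg^{-1}x)$ is monotone and $H$-Lipschitz, and hence single-valued (cf. [15]). Indeed, for $f,f'\in F_0(x)$, choose $f_t\in F_0(x+t(f'-f))$ tending to $f$ as $t\downarrow0$. Then $\langle f_t-f',f'-f\rangle\ge0$, which forces $f=f'$. Thus the choice of selections places no restriction on the proximal step. The mappings $T$ and $V$ themselves may be multivalued.

The convergence analysis rests on two lemmas. In both, $K_0,\dots,K_m\in CC(\mathbb R^n)$.

**Lemma 3.1** Let $w$ be a nearest-point sequence for $K$. For $I=[j,k]$, put $G_I=\sqrt{E(K|I)E(w|I)}$. Then
$$\|w_k-a\|^2\le\|w_j-a\|^2+CG_I\qquad\text{for all }a\in K_j.$$

*Proof.* Put $a_l=\Pi(K_l,a)$. Then $a_j=a$ and $E(\{a_l\}|I)\le CE(K|I)$. The projection inequality gives $\langle w_l-a_l,w_l-w_{l-1}\rangle\le0$. Hence
$$\tfrac12\big(\|w_l-a\|^2-\|w_{l-1}-a\|^2\big)\le\langle w_l-a,w_l-w_{l-1}\rangle\le\langle a_l-a,w_l-w_{l-1}\rangle.$$
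Sum over $j<l\le k$ and use Lemma 2.4. ∎

**Lemma 3.2** Let $w_k\in K_k$ be arbitrary. Let $W$ be the maximum of $\sum_i|w_{k_i}-w_{j_i}|_{K_{j_i}}$ over all families of non-overlapping intervals $[j_i,k_i]$. Then
$$E(w)\le C\big(E(K)+W\big).$$

*Proof.* Define the principal widths
$$\ell_i(K)=\max_{\dim X=i}\ \min_{\xi\in X,\ \|\xi\|=1}|\xi|_K,\qquad1\le i\le n.$$
They are $2$-Lipschitz in $K$. If $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of the matrix $Q$ in Lemma 2.1(c), the Courant–Fischer formula gives $\lambda_i\le\ell_i\le\sqrt n\,\lambda_i$.

For each $t=2^p$, $p\in\mathbb Z$, choose $\nu_w(t)$ non-overlapping intervals $[j,k]$ with $\|w_k-w_j\|>t$. Put $\tau=t/(4\sqrt n)$. Discard the intervals on which the sequence $K$ has diameter greater than $\tau/4$. At most $\nu_K(\tau/4)$ intervals are discarded.

Consider a remaining interval and the matrix $Q$ of $K_j$. Split $\Delta=w_k-w_j$ orthogonally as $\Delta'+\Delta''$, where $\Delta'$ corresponds to the eigenvalues at least $\tau$. Since $w_j\in K_j$ and $d(w_k,K_j)\le\tau/4$,
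$$\|\Delta''\|^2=\langle\Delta,\Delta''\rangle\le|\Delta''|_{K_j}+\frac\tau4\|\Delta''\|\le\frac t2\|\Delta''\|.$$
Thus $\|\Delta'\|\ge t/2$. Let $\lambda_i$ be the least eigenvalue that is at least $\tau$. Choose the integer $q\ge0$ with $2^q\tau\le\ell_i(K_j)<2^{q+1}\tau$, and call $(i,q)$ the *type* of the interval. Then
$$|\Delta|_{K_j}\ge\lambda_i\|\Delta'\|\ge\frac{2^qt^2}{8n},\tag{3.1}$$
and
$$2^{q-1}\tau\le\ell_i(K_l)<2^{q+2}\tau\qquad(j\le l\le k).\tag{3.2}$$

Fix a type and a residue of $p$ modulo $3$. By (3.2), the corresponding intervals with different $p$ have no common index. Those with the same $p$ do not overlap, by construction. By (3.1), the sum of $t^2$ over all these intervals is at most $8n2^{-q}W$. Summing over residues and types gives
$$E(w)\le3\sum_p4^p\nu_w(2^p)\le144n^2W+3\sum_p4^p\,\nu_K\Big(\frac{2^p}{16\sqrt n}\Big)\le C\big(W+E(K)\big).\qquad∎$$

**Theorem 3.1** For each $n$ there is $C_n<\infty$ such that every nearest-point sequence $w$ for a finite or infinite sequence $K$ in $CC(\mathbb R^n)$ satisfies
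$$E(w)\le C_nE(K).$$
In particular, $w$ converges if $E(K)<\infty$.

*Proof.* By monotone convergence, it suffices to treat a finite sequence $K_0,\dots,K_m$. Then $E(w)<\infty$. Let $R=\operatorname{diam}w$. Replacing each $K_k$ by $K_k\cap B(w_0,2R)$ leaves $w$ unchanged and, by Lemma 2.2, multiplies $E(K)$ by at most $16$. So we may assume $K_0\subset B(w_0,2R)$.

Put $G=\sqrt{E(K)E(w)}$. By (2.1) and Cauchy–Schwarz, $\sum G_I\le G$ for any non-overlapping family. Lemma 3.1 with $a=w_j$ gives
$$R^2\le CG.\tag{3.3}$$

We now bound the quantity $W$ of Lemma 3.2. Its terms are nonnegative, so it suffices to consider subdivisions $0=k_0<\dots<k_s=m$. Write
$$L_i=K_{k_i},\qquad c_i=\mathbf c(L_i),\qquad v_i=w_{k_i},\qquad\Delta_i=v_{i+1}-v_i,\qquad G_i=G_{[k_i,k_{i+1}]}.$$
Choose $\zeta_i\in L_i-L_i$ with $\langle\zeta_i,\Delta_i\rangle=|\Delta_i|_{L_i}$. By Lemma 2.3, $a=c_i-\kappa\zeta_i$ lies in $L_i$. For this $a$, Lemma 3.1 can be rewritten as
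$$2\kappa|\Delta_i|_{L_i}\le\|v_i-c_0\|^2-\|v_{i+1}-c_0\|^2+2\langle c_i-c_0,\Delta_i\rangle+CG_i.$$
Since $\mathbf c$ is Lipschitz, $|\langle c_{i+1}-c_i,\Delta_i\rangle|\le CG_i$. We may therefore replace $c_i$ by $c_{i+1}$ in the inner product. Summing and using Lemma 2.4, we obtain
$$2\kappa\sum_i|\Delta_i|_{L_i}\le4R^2+CG.$$
By (3.3), $W\le CG$. Lemma 3.2 now gives
$$E(w)\le CE(K)+C\sqrt{E(K)E(w)},$$
and the assertion follows. ∎

**Remark 3.2** The constant must grow with $n$. Take $K_0=[0,1]^n$ and $w_0=0$. For $1\le k\le n$, let $K_k$ be the face on which the $k$-th coordinate equals $1$. Then $H(K_j,K_k)=1$ and $\|w_k-w_j\|^2=k-j$ for $j<k$. Hence $E(K)=n$ and $E(w)=\sum_{r\le n}\lfloor n/r\rfloor$, so $C_n\ge\log n-1$.

For the negative results, identify $\mathbb R^2$ with $\mathbb C$. For $z=p+\mathrm iq$ with $|z|\le1/2$, define the segment
$$S(z)=\{(0,p)+\sigma v(q):|\sigma|\le1\},\qquad v(q)=\big(\sqrt{1-q^2},\,q\big).$$
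Extend $S$ to $\mathbb C$ by first projecting onto this disc. Then $S$ is $H$-Lipschitz with constant $2$.

Let $|z_k|\le1/2$, and put $a_k=\operatorname{Im}(\overline{z_k}\,z_{k+1})$. The parameters of a nearest-point sequence for $\{S(z_k)\}$ satisfy
$$\begin{aligned}\sigma_{k+1}&=P_{[-1,1]}\big[\sigma_k\langle v(q_k),v(q_{k+1})\rangle-q_{k+1}(p_{k+1}-p_k)\big]\\&=P_{[-1,1]}\big[\sigma_k+\tfrac12a_k-\tfrac12(p_{k+1}q_{k+1}-p_kq_k)+O(|z_{k+1}-z_k|^2)\big].\end{aligned}\tag{3.4}$$

**Lemma 3.3** Suppose $z_k\to0$ and $\sum|z_{k+1}-z_k|^2<\infty$. Suppose that, for some $\lambda>0$, there are arbitrarily late index intervals with $\sum a_k\ge\lambda$, and arbitrarily late ones with $\sum a_k\le-\lambda$. Then every nearest-point sequence for $\{S(z_k)\}$ diverges.

*Proof.* Otherwise $\sigma_k$ tends to some $\sigma$. If $\sigma<1$, then for large $k$ the projection in (3.4) cannot decrease its argument. So $\sigma_k$ increases by at least $\lambda/2-o(1)$ over late intervals of the first kind, a contradiction. If $\sigma>-1$, use the second kind. ∎

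**Theorem 3.2** Let $n\ge2$ and $\delta_1\ge\delta_2\ge\dots\ge0$. The following are equivalent.

(i) Whenever $\{K_k\}\subset CC(\mathbb R^n)$ satisfies $\varepsilon_r(K)\le\delta_r$ for all $r$, its nearest-point sequences converge.

(ii) $\sum_r\delta_r^2<\infty$.

If (ii) fails, a convergent sequence of planar segments violates (i).

*Proof.* Theorem 3.1 shows that (ii) implies (i). Suppose (ii) fails. Replace $\delta_r$ by $\min\{\delta_r,r^{-1/2}\}$; the series still diverges, by Cauchy condensation. For $m\ge0$, put $\rho_m=\delta_{3m+3}/4$ and
$$z_{3m}=0,\qquad z_{3m+1}=\rho_m,\qquad z_{3m+2}=\pm\mathrm i\rho_m.$$
Then $|z_k|\le\delta_{k+1}/4$. The last of $r$ non-overlapping nondegenerate intervals starts at an index at least $r-1$. Hence $K_k=S(z_k)$ satisfies $\varepsilon_r(K)\le\delta_r$, and $K_k\to S(0)$.

These steps are not square-summable, so we use the first line of (3.4) directly. It gives
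$$\sigma_{3m+3}=\sqrt{1-\rho_m^2}\;P_{[-1,1]}\Big[\sqrt{1-\rho_m^2}\,\sigma_{3m}\pm\rho_m^2\Big].$$
With the plus sign and $\sigma_{3m}\le1/2$, the projection is inactive, and
$$\sigma_{3m+3}-\sigma_{3m}=\rho_m^2\Big(\sqrt{1-\rho_m^2}-\sigma_{3m}\Big)\ge\rho_m^2/4.$$
Start with $\sigma_0=0$. Since $\sum\rho_m^2=\infty$, we can use plus signs until $\sigma_{3m}>1/2$. By symmetry, we can then use minus signs until $\sigma_{3m}<-1/2$. Repeating this gives a divergent nearest-point sequence. ∎

We return to the algorithms. Put $F=F_0+A$ and $Z=\Omega\cap F^{-1}(0)$. We say that the *error bound of exponent* $\theta\in(0,1]$ holds if, on each bounded set of points $x$, there is a constant $C$ with
$$d(x,Z)\le C\big(\|f\|+d(x,\Omega)\big)^\theta\qquad\text{for all }f\in F(x).$$
For $\Omega=\mathbb R^n$ this is a form of Hölder metric subregularity, as used for proximal methods in [16].

**Theorem 3.3** Assume (H). The sequences $u_k$ and $\bar u_k$ of Algorithm 3.1 have a common limit $u^\infty$. In each of the following cases, all four selections converge and $(u^\infty,\lim w_k,\lim y_k)$ solves (1.1).

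(i) The error bound holds with $\theta>1/2$.

(ii) Algorithm 3.2 is used and $E(\{x_k\})<\infty$.

(iii) Algorithm 3.2 is used and the error bound holds with $\theta>1/3$. In this case
$$\|w_k-\lim_l w_l\|^2\le C\,d(x_k,Z)^{3-1/\theta}.$$

*Proof.* We first recall the argument of [1]. Let $\rho_k=\|x_k-\bar x_k\|$ and $x^*\in Z$. Since $d_k/\beta_k\in F(\bar x_k)$,
$$\langle x_k-x^*,d_k\rangle\ge\langle x_k-\bar x_k,d_k\rangle\ge(1-\eta)\rho_k^2.$$
Also $\|d_k\|\le2\rho_k$. The definition of $\alpha_k$ and the nonexpansiveness of $P_\Omega$ give
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-c\rho_k^2,\qquad\|x_{k+1}-x_k\|\le2\rho_k.\tag{3.5}$$
Thus $\sum\rho_k^2<\infty$ and $d_k/\beta_k\to0$. The graph of $F$ is closed, so the cluster points of $x_k$ lie in $Z$. By (3.5), $x_k$ and $\bar x_k$ converge to some $x^\infty\in Z$. Put $u^\infty=g^{-1}(x^\infty)$. By Remark 3.1, any limits of $w_k$ and $y_k$ complete $u^\infty$ to a solution.

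*Case (ii).* We have $\nu_{\bar x}(t)\le\nu_x(t/3)+2\#\{k:\rho_k>t/3\}$. Hence
$$E(\bar x)\le9E(x)+18\sum\rho_k^2<\infty.$$
The mappings $Tg^{-1}$ and $Vg^{-1}$ are $H$-Lipschitz, so Theorem 3.1 applies to all four selections.

Now assume the error bound, and put $D_k=d(x_k,Z)$. Applying the bound at $\bar x_k$ gives $D_k\le C\rho_k^\theta$. By (3.5),
$$c\rho_k^2\le D_k^2-D_{k+1}^2,\qquad\|x_k-x^\infty\|\le2D_k.$$
If $s\ge0$ and $\lambda=s+2-1/\theta>0$, then for $D_l>0$,
$$D_l^s\rho_l\le CD_l^{s-1/\theta}(D_l^2-D_{l+1}^2)\le C(D_l^\lambda-D_{l+1}^\lambda).$$
If $D_l=0$, then $\rho_l=0$. Therefore
$$\sum_{l\ge k}D_l^s\rho_l\le CD_k^{s+2-1/\theta}.\tag{3.6}$$

*Case (i).* Taking $s=0$ gives $\sum\rho_k<\infty$. So $u_k$ and $\bar u_k$ have finite length, and by (1.2) so do the selections.

*Case (iii).* Suppose $j<j'$ and $\|x_{j'}-x_j\|>t$. Then $\|x_j-x^\infty\|>t/2$ by (3.5). Follow the sequence from $j$ until it reaches index $j'$ or first comes closer than $t/4$ to $x^\infty$. This portion has length at least $t/4$. Consequently
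$$\frac t4\,\nu_x(t)\le\sum_{l:\ \|x_l-x^\infty\|\ge t/4}\|x_{l+1}-x_l\|.$$
Apply this to the tail starting at $k$, integrate in $t$, and use (3.6) with $s=1$:
$$E(x|[k,\infty))\le32\sum_{l\ge k}\|x_l-x^\infty\|\,\|x_{l+1}-x_l\|\le CD_k^{3-1/\theta}.$$
Case (ii) gives convergence, and Theorem 3.1 applied to the tail gives the estimate. ∎

**Theorem 3.4** Both exponents are sharp, even for exact steps in the plane. Let $g$ be the identity, $\Omega=\mathbb R^2$, $N=0$, $V\equiv\{0\}$, $e_k=0$, $\beta_k=\gamma_k=1$ and $u_0\ne0$.

(a) There are $A,T$ satisfying (H) and the error bound with $\theta=1/2$ for which *every* selection obeying (1.2) diverges.

(b) There are $A$ and a convex-valued $T$ satisfying (H) and the error bound with $\theta=1/3$ for which every nearest-point sequence for $\{Tu_k\}$ diverges.

*Proof.* Let $\mu=1/\theta\in\{2,3\}$, and put
$$r_1=\tfrac1{16},\qquad b_j=r_j^{\mu-1},\qquad s_j=b_jr_j,\qquad r_{j+1}=s_j/8.$$
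Define $\varphi$ and $\psi$ on $(0,4r_1]$ by linear interpolation of the following values.

| $r$ | $s_j$ | $2s_j$ | $r_j$ | $2r_j$ | $4r_j$ |
|---|---|---|---|---|---|
| $\varphi(r)$ | $b_js_j$ | $2b_js_j$ | $2b_js_j$ | $2b_jr_j$ | $4b_jr_j$ |
| $\psi(r)$ | $0$ | $(-1)^jb_j$ | $(-1)^jb_j$ | $(-1)^jb_j$ | $0$ |

For $r\ge4r_1$, put $\varphi(r)=b_1r$ and $\psi(r)=0$. Let
$$A(z)=\Big(\frac{\varphi(|z|)}{|z|}+\mathrm i\psi(|z|)\Big)z,\qquad A(0)=0.$$
This map is Lipschitz. In the polar frame, the symmetric part of its Jacobian is
$$\begin{pmatrix}\varphi'&r\psi'/2\\r\psi'/2&\varphi/r\end{pmatrix}.$$
The function $\varphi$ is positive and nondecreasing. Where $\psi'\ne0$, we have $\varphi'=\varphi/r=b_j$ and $r|\psi'|\le2b_j$. The matrix is therefore positive semidefinite almost everywhere, and $A$ is maximal monotone. For $s_j\le|z|\le8r_j$ we have $|A(z)|\ge b_j|z|/2\ge c|z|^\mu$. This gives the error bound with $Z=\{0\}$.

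Write $z_k=u_k$. Then
$$z_k=\Big(1+\frac{\varphi(r)}r+\mathrm i\psi(r)\Big)z_{k+1},\qquad r=|z_{k+1}|.$$
Thus $z_k\neq0$, $|z_k|\downarrow0$ and $|z_k|/|z_{k+1}|\to1$. Let $I_j=\{k:r_j/2\le|z_{k+1}|\le r_j\}$. For $k\in I_j$ we have $\varphi(r)/r\le4b_j^2$, so $|z_k|/|z_{k+1}|\le1+Cb_j^2$. The product of these ratios over $I_j$ tends to $2$. Hence, for large $j$,
$$\#I_j\ge cb_j^{-2}.\tag{3.7}$$

(b) Take $\mu=3$ and $T=S$. For $k\in I_j$ we have $a_k=-(-1)^jb_j|z_{k+1}|^2$. The sums $\sum_{I_j}a_k$ alternate in sign, and by (3.7) their absolute values are at least $cr_j^2/b_j=c$. The steps are square-summable by (3.5), so Lemma 3.3 applies.

(a) Take $\mu=2$. Then $M_j=1/r_j=1/b_j$ is an integer. Let $\chi_j$ be piecewise linear, equal to $0$ on $[r_j/2,2r_j]$ and to $\pi$ at $r_j/4$ and $4r_j$. On the disjoint annuli $r_j/4\le r\le4r_j$, put
$$T(re^{\mathrm i\phi})=\{e^{\mathrm it}:d(M_jt-\phi,\,2\pi\mathbb Z)\le\chi_j(r)\}.$$
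Elsewhere let $T$ be the unit circle. Within an annulus, $T$ changes by at most $(|\Delta\phi|+|\Delta\chi_j|)/M_j$, and on its boundary $T$ is the unit circle. So $T$ is $H$-Lipschitz.

For large $j$ and $k\in I_j$, the sets $Tz_k$ and $Tz_{k+1}$ are the vertex sets of regular $M_j$-gons. They differ by a rotation whose angle is comparable to $b_j/M_j$ and has constant sign on $I_j$. This angle is $o(1/M_j)$, so (1.2) forces the selection to follow the rotating vertex. By (3.7), the selection turns during $I_j$ through an angle of at least $c/(b_jM_j)=c$, in steps tending to zero. It is therefore not Cauchy. ∎

Finally, let $K:[0,1]\to CC(\mathbb R^n)$ be continuous, and fix $w_0\in K(0)$. For a partition $\mathcal P=\{t_k\}$, the *catching-up approximation* $w^{\mathcal P}$ is the right-continuous step function whose values at the $t_k$ form the nearest-point sequence for $\{K(t_k)\}$.

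**Theorem 3.5** Suppose $E(K)<\infty$. As the mesh tends to zero, $w^{\mathcal P}$ converges uniformly to a continuous selection $w$ of $K$. The limit does not depend on the partitions, and $E(w)\le C_nE(K)$.

This applies in particular if, for some $L$ and some $\lambda>1/2$,
$$H(K(s),K(t))\le L\,|t-s|^{1/2}\log^{-\lambda}\frac e{|t-s|}.\tag{3.8}$$
For $\lambda=1/2$, uniform convergence can fail in the plane.

*Proof.* Let $K$ oscillate by at most $\delta$ on each cell of two partitions $\mathcal P,\mathcal P'$. On their common refinement, the two approximations are nearest-point sequences $w_k,w'_k$ for sampled sets $K_k,K'_k$, with repetitions. We have $H(K_k,K'_k)\le2\delta$, and the numbers $\varepsilon_r$ of both sampled sequences are at most $\varepsilon_r(K)$.

Cut the index range whenever $K_k$ has moved by more than $\delta$ since the last cut. This gives at most $\nu_K(\delta)+1$ intervals, and on each of them both sampled sequences have diameter at most $8\delta$. For such an interval $I=[j,k]$, put
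$$\Gamma_I=\delta^2+E(\{K_l\}|I)+E(\{K'_l\}|I),\qquad\Delta=w_k-w_j,\qquad\Delta'=w'_k-w'_j.$$
Theorem 3.1 bounds $\|\Delta\|^2$, $\|\Delta'\|^2$ and $G_I$ by $C\Gamma_I$. Lemma 3.1 with $a=P_{K_j}w'_j$ gives
$$\|w_k-w'_j\|^2-\|w_j-w'_j\|^2\le CG_I+4\delta\|\Delta\|\le C\Gamma_I.$$
Add the symmetric inequality and the term $-2\langle\Delta,\Delta'\rangle$. The result is
$$\|w_k-w'_k\|^2-\|w_j-w'_j\|^2\le C\Gamma_I.$$
The same bound holds on initial portions of $I$. Summing and using (2.1), we obtain
$$\|w^{\mathcal P}-w^{\mathcal P'}\|_\infty^2\le C\Big(\delta^2+\sum_r\min\{\varepsilon_r(K),\delta\}^2\Big),$$
which tends to zero with $\delta$. The limit is a selection of $K$, and it is continuous because the jumps of $w^{\mathcal P}$ are at most $\delta$. Fatou's lemma gives the bound on $E(w)$.

Among $r$ non-overlapping subintervals of $[0,1]$, one has length at most $1/r$. So (3.8) gives $\varepsilon_r(K)^2\le L^2r^{-1}\log^{-2\lambda}(er)$, which is summable for $\lambda>1/2$.

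For the endpoint, take
$$K(t)=S(z(t)),\qquad z(t)=\frac15\sum_{j\ge1}(j2^j)^{-1/2}e^{2\pi\mathrm i2^jt},$$
and start with $\sigma_0=0$. Splitting the series where $2^j|t-s|\approx1$ gives (3.8) with $\lambda=1/2$. Suppose the approximations on the grids $\{k2^{-m}\}$ converge uniformly. Their limit is continuous. Hence, for some $l\ge1$ and all large $m$, the projection in (3.4) is inactive on $[0,2^{-l}]$. The sums of the squared steps of $z$ are bounded in $m$, so (3.4) shows that $\sum_{k<2^{m-l}}a_k$ is bounded in $m$.

The frequencies with $j<l$ form a fixed smooth function. Their contribution to this sum, including cross terms, is bounded by summation by parts. By orthogonality on the grid, the other frequencies contribute
$$\frac{2^{m-l}}{25}\sum_{j=l}^{m-1}\frac{\sin(2\pi2^{j-m})}{j2^j}\ge c\,2^{-l}\sum_{j=l}^{m-2}\frac1j.$$
This tends to infinity with $m$, a contradiction. ∎

**Remark 3.3** Theorem 3.3 extends the conclusion of [1] from $u_k$ to the whole triple. Theorem 3.4 shows that (H) alone does not allow this. Theorem 3.2 is a statement about bounds on $\varepsilon_r(K)$; we do not claim that $E(K)<\infty$ is necessary for an individual sequence. We have not determined the growth of the best constant $C_n$ beyond Remark 3.2.

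## References

[1] R. Li, C. Shi, New perturbed proximal point algorithms for set-valued quasi variational inclusions, preprint.

[2] M. A. Noor, Generalized set-valued variational inclusions and resolvent equations, J. Math. Anal. Appl., 228 (1998): 206–220.

[3] S. B. Nadler, Multi-valued contraction mappings, Pacific J. Math., 30 (1969): 475–488.

[4] J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, J. Differential Equations, 26 (1977): 347–374.

[5] M. D. P. Monteiro Marques, Differential Inclusions in Nonsmooth Mechanical Problems, Birkhäuser, 1993.

[6] C. Castaing, N. Marie, P. Raynaud de Fitte, Sweeping processes perturbed by rough signals, arXiv:1702.06495.

[7] V. Recupero, F. Stra, Excess-continuous prox-regular sweeping processes, arXiv:2507.21646.

[8] J. G. Garrido, N. Kazi-Tani, E. Vilches, Stochastic perturbation of sweeping processes driven by continuous uniformly prox-regular moving sets, arXiv:2601.11445.

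[9] A. Falkowski, L. Słomiński, Sweeping processes with stochastic perturbations generated by a fractional Brownian motion, preprint, 2015.

[10] L. C. Young, An inequality of the Hölder type, connected with Stieltjes integration, Acta Math., 67 (1936): 251–282.

[11] P. Shvartsman, Barycentric selectors and a Steiner-type point of a convex body in a Banach space, J. Funct. Anal., 210 (2004): 1–42.

[12] R. Schneider, Convex Bodies: The Brunn–Minkowski Theory, 2nd ed., Cambridge University Press, 2014.

[13] J.-P. Aubin, H. Frankowska, Set-Valued Analysis, Birkhäuser, 1990.

[14] R. L. Jones, A. Seeger, J. Wright, Strong variational and jump inequalities in harmonic analysis, Trans. Amer. Math. Soc., 360 (2008): 6711–6742.

[15] P. S. Kenderov, Semi-continuity of set-valued monotone mappings, Fund. Math., 88 (1975): 61–69.

[16] G. Li, B. S. Mordukhovich, Hölder metric subregularity with applications to proximal point method, SIAM J. Optim., 22 (2012): 1655–1684.
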